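\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\htau}{\widehat\tau}

\title{A Direct Proof of Asymptotic Normality in\\ Sequentially-Rerandomized Switchback Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequentially-rerandomized switchback experiment uses past outcomes to balance each new treatment assignment. When treatment carries over into the next period, the estimation errors are neither independent nor martingale differences. \citet{zeng} proved that their average is nevertheless asymptotically normal, by combining a uniform integrability lemma for mixingales with the martingale central limit theorem. We prove the same theorem, under the same hypotheses, with neither tool. The proof rests on one finite-sample inequality for characteristic functions, which comes from two telescoping sums and one Taylor estimate. The only limit theorem we quote is L\'evy's continuity theorem. The result without carryover follows from the same inequality in a few lines.
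\end{abstract}

\section{Introduction}\label{sec:intro}

An online marketplace with only a few regions to experiment on can test a policy by switching it on and off in each region over many periods \citep{bojinov}. \citet{zeng} make such experiments more precise with the \emph{sequentially-rerandomized switchback} (SRSB) design, which redraws each period's assignment until the two arms have similar histories. Their main theorem states that, under first-order carryover, the time-averaged effect estimator is asymptotically normal.

Three features make this theorem delicate. The design is adaptive, so errors in distant periods can be dependent. Each error is centered only given the history two periods earlier. And the hypotheses live on two time scales: the tail condition concerns single periods, while the variance condition concerns long blocks of periods. No moment beyond the second is assumed to be uniformly bounded.

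The original proof applies the martingale central limit theorem (CLT) to the block sums, and so it has to control their tails. For this it shows that the errors form a mixingale and invokes Lemma~3.2 of \citet{davidson} on uniform integrability of squared mixingale sums. Lemmas of this kind go back to McLeish; see \citet{mcleish}. Their usual proof combines truncation, a decomposition into martingales, and maximal and fourth-moment inequalities.

We show that the tails of the block sums need not be examined. If a block sum $Z$ has conditional variance $v$, we consider
\[
f(x)=e^{\ii x}+\frac{1-e^{-v/2}}{v}\,x^2 .
\]
The conditional mean of $f(Z)-f(0)$ is exactly the gap between the conditional characteristic function of $Z$ at $1$ and its Gaussian counterpart $e^{-v/2}$. Moreover, $f''$ is bounded, and it is small when $x$ and $v$ are small. Expanding $f(Z)-f(0)$ one period at a time therefore leaves only products of two single-period errors, multiplied by bounded weights of small mean. The assumed tail condition handles these directly.

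The argument draws on two classical techniques. One is Lindeberg's method for dependent variables, in which a derivative is evaluated at an earlier partial sum so that a conditional mean can be used; see \citet{rio}, \citet{dm} and \citet{neumann}, and see \citet{dr} for a related telescoping approach to uniform integrability of squared sums. The other is the telescoping of exponentials compensated by conditional variances, familiar from proofs of the martingale CLT such as those of \citet{brown} and \citet[Theorem~35.12]{billingsley}. We also keep the first step of \citet{zeng}, the deletion of one period per block, which follows \citet{bernstein}, \citet{davidson} and \citet{dejong}. Our contribution is the use of $f$ to join these steps into one short inequality.

The closest other work is \citet{dempsey}, who prove stable CLTs for lag martingale differences, allowing vector values and growing lags. They use the decomposition of \citet{gordin} and then a martingale CLT; \citet{janson} treats $m$-dependent arrays in a similar way. The basic theorem of Dempsey and Huch assumes convergence of the predictable variation of the projected martingale. This differs from the blockwise variance considered here, so that route would need a further comparison of the two. Throughout, we follow the April 2026 version of \citet{zeng}. Its December 2026 revision adopts a H\'ajek estimator and still treats the leading terms by a mixingale argument.

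Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:none} and~\ref{sec:carry} state the results without and with carryover, and the latter also states the inequality behind both. Section~\ref{sec:discussion} concludes. The appendices contain the complete proofs.

\section{Setup \& Assumptions}\label{sec:setup}

\subsection{Multi-unit Switchback Experiments}

There are $N$ units and $T$ periods. In period $t$, unit $i$ receives a treatment $W_{i,t}\in\{0,1\}$ and yields an outcome $Y_{i,t}$. Let $\F_t$ be the $\sigma$-field generated by the assignments in periods $1,\dots,t$, with $\F_0$ trivial. Potential outcomes and covariates are nonrandom. We use one of two outcome models, each of which excludes anticipation and spillover.

\begin{assumption}\label{ass:outcomes}
One of the following holds for all units.
\begin{enumerate}
\item[(a)] \textbf{No carryover:} $Y_{i,t}=Y_{i,t}(W_{i,t})$ for $t\ge1$.
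\item[(b)] \textbf{First-order carryover:} $Y_{i,1}=Y_{i,1}(W_{i,1})$, and $Y_{i,t}=Y_{i,t}(W_{i,t-1},W_{i,t})$ for $t\ge2$.
\end{enumerate}
\end{assumption}

Limits are taken as $T\to\infty$. Every object, including $N$ and the filtration, may depend on $T$. The total variances by which we normalize are understood to be positive. We write $\|X\|_2=\E[X^2]^{1/2}$, $x_+=\max\{x,0\}$ and $\ii=\sqrt{-1}$.

\subsection{Sequential Rerandomization}

In period $t$, SRSB draws up to $n$ independent candidates, each uniform among the assignments that treat $N/2$ units. A candidate's score is the Mahalanobis distance between its treated and control means of some $\F_{t-1}$-measurable balancing variables. The design uses the first candidate whose score is below a threshold or, failing that, the first candidate of least score.

We need just one property of this rule, which follows from the symmetry argument of \citet{morgan}. Condition on $\F_{t-1}$, draw all $n$ candidates in advance, and exchange treatment and control in each. This changes neither their joint law nor their scores, and it exchanges the labels in the selected assignment. Hence
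\begin{equation}\label{eq:half}
\E[W_{i,t}\mid\F_{t-1}]=\tfrac12 .
\end{equation}

\section{SRSB Without Carryover Effects}\label{sec:none}

Under Assumption~\ref{ass:outcomes}(a), the effect in period $t$ and its estimator are
\[
\tau_t=\frac1N\sum_{i=1}^N\{Y_{i,t}(1)-Y_{i,t}(0)\},
\qquad
\htau_t=\frac2N\sum_{i=1}^N(2W_{i,t}-1)Y_{i,t}.
\]
Let $\bar\tau$ and $\htau$ be their averages over $1\le t\le T$. The error $D_t=\htau_t-\tau_t$ is $\F_t$-measurable, and \eqref{eq:half} gives $\E[D_t\mid\F_{t-1}]=0$. Put $V_T^2=\sum_{t=1}^T\E[D_t^2\mid\F_{t-1}]$ and $S_T^2=\E[V_T^2]$.

\begin{theorem}[{\citealp[Theorem~1]{zeng}}]\label{thm:none}
If $V_T^2/S_T^2\xrightarrow{P}1$ and
\begin{equation}\label{eq:lindeberg}
\frac1{S_T^2}\sum_{t=1}^T\E\bigl[D_t^2\,I(|D_t|\ge\epsilon S_T)\bigr]\to0
\qquad\text{for every }\epsilon>0,
\end{equation}
then $T(\htau-\bar\tau)/S_T\xrightarrow{d}N(0,1)$. Condition \eqref{eq:lindeberg} holds whenever the outcomes are uniformly bounded and $S_T\to\infty$.
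\end{theorem}

This is an instance of the martingale CLT of \citet{brown}. It is not used in the carryover case. Appendix~\ref{app:none} obtains it from Proposition~\ref{prop:main} below by taking blocks of length one.

\section{First-order Carryover Effects}\label{sec:carry}

\subsection{Blocked SRSB Design}

Now let Assumption~\ref{ass:outcomes}(b) hold. The blocked design begins with complete randomization or one SRSB draw. For $t\ge2$ it splits the units into two strata according to $W_{i,t-1}$. Each candidate treats a uniformly chosen half of each stratum and receives one score per stratum. The design uses the first candidate with both scores below the threshold or, failing that, the first of least total score. Exchanging the labels again preserves the law of the candidates and all scores, so \eqref{eq:half} still holds. Everything below applies to both designs.

\subsection{Estimation and Inference}

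For $t\ge2$, the effect of sustained treatment and its estimator are
\begin{align*}
\tau_t&=\frac1N\sum_{i=1}^N\{Y_{i,t}(1,1)-Y_{i,t}(0,0)\},\\
\htau_t&=\frac4N\sum_{i=1}^N\{W_{i,t-1}W_{i,t}-(1-W_{i,t-1})(1-W_{i,t})\}\,Y_{i,t}.
\end{align*}
Let $\bar\tau$ and $\htau$ be their averages over $2\le t\le T$, and put $D_t=\htau_t-\tau_t$. By two applications of \eqref{eq:half}, the pair $(W_{i,t-1},W_{i,t})$ takes each of its four values with probability $1/4$ given $\F_{t-2}$. Therefore
\begin{equation}\label{eq:lag}
D_t\text{ is $\F_t$-measurable},\qquad \E[D_t\mid\F_{t-2}]=0 .
\end{equation}
Let $S_T^2=\Var(\sum_{t=2}^TD_t)$ and $\xi_t=D_t^2/\E[D_t^2]$, with $\xi_t=0$ if $\E[D_t^2]=0$. The main theorem is the following.

\begin{theorem}[{\citealp[Theorem~2]{zeng}}]\label{thm:carry}
Let $b_T$ be positive integers with $b_T\to\infty$ and $T/b_T\to\infty$. Put $J=\lceil T/b_T\rceil$, $t_j=(j-1)b_T+1$ for $1\le j\le J$, $t_{J+1}=T+1$, and
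\[
V_J^2=\sum_{j=1}^J\E\Biggl[\Biggl(\sum_{t=t_j+1}^{t_{j+1}-1}D_t\Biggr)^{2}\Biggm|\F_{t_j-1}\Biggr].
\]
Suppose that
\begin{enumerate}
\item[(i)] the $\xi_t$ are uniformly integrable, that is, $\eta(K):=\sup_{T,t}\E[\xi_tI(\xi_t>K)]\to0$ as $K\to\infty$;
\item[(ii)] $T\max_{2\le t\le T}\Var(\htau_t)/S_T^2=O(1)$;
\item[(iii)] $V_J^2/\E[V_J^2]\xrightarrow{P}1$.
\end{enumerate}
Then
\[
\frac{(T-1)(\htau-\bar\tau)}{S_T}=\frac1{S_T}\sum_{t=2}^TD_t\;\xrightarrow{d}\;N(0,1).
\]
\end{theorem}

The proof, in Appendix~\ref{app:carry}, works for any square-integrable array satisfying \eqref{eq:lag}. It sets the first error of each time block to zero and applies the next inequality, which Appendix~\ref{app:prop} proves from first principles.

\begin{proposition}\label{prop:main}
Let $X_1,\dots,X_T$ be real, square-integrable and adapted to a filtration $(\F_t)_{0\le t\le T}$. Fix integers $1=t_1<\dots<t_{J+1}=T+1$, and suppose that
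\begin{equation}\label{eq:centering}
\E[X_t\mid\F_{t-1}]=0\ \text{ for }t\in\{t_1,\dots,t_J\},
\qquad
\E[X_t\mid\F_{t-2}]=0\ \text{ for all other }t.
\end{equation}
For the block $B_j=\{t_j,\dots,t_{j+1}-1\}$, define
\[
U_{j,t}=\sum_{s\in B_j,\ s\le t}X_s,\qquad
Z_j=\sum_{s\in B_j}X_s,\qquad
v_j=\E[Z_j^2\mid\F_{t_j-1}],
\]
where empty sums are zero, and for $t\in B_j$ define
\[
R_t=\min\bigl\{1,\ v_j+|U_{j,t-2}|+|U_{j,t-1}|+|U_{j,t}|\bigr\}.
\]
Let $M=\sum_tX_t$, $\sigma^2=\E[M^2]$ and $A=\sum_jv_j$. Then $\E[A]=\sigma^2$, and
\begin{equation}\label{eq:main}
\bigl|\E[e^{\ii M}]-e^{-\sigma^2/2}\bigr|
\le
\E[(\sigma^2-A)_+]
+4\Bigl(\sum_{t=1}^T\E[X_t^2]\Bigr)^{1/2}\Bigl(\sum_{t=1}^T\E[X_t^2R_t]\Bigr)^{1/2}.
\end{equation}
\end{proposition}

Condition (iii) controls the first term of \eqref{eq:main}. In the second term, sums over a block appear only inside the weight $R_t\in[0,1]$. A variance calculation shows that this weight has small mean, and conditions (i) and (ii) then finish the proof.

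\section{Discussion}\label{sec:discussion}

Both limit theorems for SRSB follow from the single bound \eqref{eq:main}. Compared with the original proof of Theorem~\ref{thm:carry}, the argument dispenses with mixingales, with uniform integrability of the squared block sums and the maximal inequalities behind it, and with the martingale CLT and its Lindeberg condition. Within a block, carryover requires only that a derivative be evaluated one period earlier than usual. The proof also covers the version with unequal blocks stated in the appendix of \citet{zeng}; see Remark~\ref{rem:unequal}.

Some questions lie outside this note. As in the original theorem, the stability condition (iii) is assumed, and it would be useful to derive it from conditions on the potential outcomes and the balancing rule. Nonlinear estimators, such as the H\'ajek estimator, need a separate linearization before \eqref{eq:main} can be applied. We have also not considered carryover whose order grows with $T$.

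\appendix

\bigskip
\noindent The appendices use L\'evy's continuity theorem in the following form \citep[Theorem~26.3]{billingsley}: if real random variables $L_T$ satisfy $\E[e^{\ii uL_T}]\to e^{-u^2/2}$ for every real $u$, then $L_T\xrightarrow{d}N(0,1)$.

\section{Proof of Theorem \ref{thm:none}}\label{app:none}

\begin{proof}
Fix $u\ne0$ and apply Proposition~\ref{prop:main} with $X_t=uD_t/S_T$ and $t_j=j$. Then $\sigma^2=\sum_t\E[X_t^2]=u^2$ and $A=u^2V_T^2/S_T^2$, so the first term of \eqref{eq:main} tends to zero by bounded convergence. Here $R_t=\min\{1,v_t+|X_t|\}$, so for every $\epsilon>0$,
\[
X_t^2R_t\le X_t^2I(|X_t|\ge\epsilon)+\epsilon^2v_t+\epsilon X_t^2 .
\]
By \eqref{eq:lindeberg}, $\sum_t\E[X_t^2R_t]\le o(1)+(\epsilon^2+\epsilon)u^2$. Since $\epsilon$ is arbitrary, the second term of \eqref{eq:main} also tends to zero, and L\'evy's theorem applies.

If $|Y_{i,t}|\le C$, then $|\htau_t|\le2C$ and $|D_t|=|\htau_t-\E[\htau_t]|\le4C$. The sum in \eqref{eq:lindeberg} is then zero as soon as $\epsilon S_T>4C$.
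\end{proof}

\section{Proof of Theorem \ref{thm:carry}}\label{app:carry}

\begin{proof}
Fix $u\ne0$. Put $L_T=\sum_{t=2}^TD_t/S_T$ and $a^2=u^2\max_t\E[D_t^2]/S_T^2$. Condition (ii), together with $J/T\to0$ and $b_T/T\to0$, gives
\begin{equation}\label{eq:three}
Ta^2=O(1),\qquad Ja^2\to0,\qquad b_Ta^2\to0 .
\end{equation}
By \eqref{eq:lag}, $\E[D_sD_t]=0$ when $|s-t|\ge2$. Since $2D_tD_{t+1}\le D_t^2+D_{t+1}^2$, every set $\mathcal T\subseteq\{2,\dots,T\}$ satisfies
\begin{equation}\label{eq:var}
\Bigl\|\frac u{S_T}\sum_{t\in\mathcal T}D_t\Bigr\|_2^2
\le\frac{3u^2}{S_T^2}\sum_{t\in\mathcal T}\E[D_t^2]
\le3|\mathcal T|a^2 .
\end{equation}
Set $X_t=0$ for $t\in\{t_1,\dots,t_J\}$ and $X_t=uD_t/S_T$ otherwise. Then \eqref{eq:centering} holds, and Proposition~\ref{prop:main} applies with $A=u^2V_J^2/S_T^2$.

\medskip\noindent\textbf{Step 1: $M$ approximates $uL_T$.}
By \eqref{eq:var}, $\|uL_T-M\|_2^2\le3Ja^2\to0$. As $\|L_T\|_2=1$, it follows that
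\begin{equation}\label{eq:approx}
\sigma=\|M\|_2\to|u|,\qquad \bigl|\E[e^{\ii uL_T}]-\E[e^{\ii M}]\bigr|\le\|uL_T-M\|_2\to0 .
\end{equation}

\noindent\textbf{Step 2: The right side of \eqref{eq:main} tends to zero.}
Since $\E[A]=\sigma^2$, the first term equals $\sigma^2\,\E[(1-V_J^2/\E[V_J^2])_+]$. This tends to zero by (iii) and bounded convergence.

For the second term, note that $\sum_t\E[X_t^2]\le Ta^2=O(1)$. By \eqref{eq:var}, $\E[v_j]=\E[Z_j^2]$ and every $\E[U_{j,t}^2]$ are at most $3b_Ta^2$. Hence
\[
\max_t\E[R_t]\le\delta_T:=3b_Ta^2+3\sqrt{3b_Ta^2}\to0 .
\]
For $t\ge2$ we have $X_t^2\le a^2\xi_t$. Also $\xi_tR_t\le KR_t+\xi_tI(\xi_t>K)$ for every $K>0$, because $0\le R_t\le1$. Thus
\[
\sum_t\E[X_t^2R_t]\le Ta^2\{K\delta_T+\eta(K)\}.
\]
Let $T\to\infty$ and then $K\to\infty$. By \eqref{eq:three} and (i), the left side tends to zero.

Now \eqref{eq:main} and \eqref{eq:approx} give $\E[e^{\ii uL_T}]\to e^{-u^2/2}$, and L\'evy's theorem completes the proof.
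\end{proof}

\begin{remark}\label{rem:unequal}
The blocks need not have equal length. Put $a_t^2=u^2\E[D_t^2]/S_T^2$, and use the middle expression of \eqref{eq:var} and the bound $X_t^2\le a_t^2\xi_t$. The proof is then unchanged, with the three quantities in \eqref{eq:three} replaced by
\[
\sum_{t=2}^Ta_t^2,\qquad \sum_{j=2}^Ja_{t_j}^2,\qquad \max_j\sum_{t_j<t<t_{j+1}}a_t^2 .
\]
So the conclusion holds under (i) and (iii) whenever the first of these is bounded and the other two tend to zero. This recovers Lemma~1 of \citet{zeng}.
\end{remark}

\section{Proof of Proposition \ref{prop:main}}\label{app:prop}

\begin{proof}
Write $\E_j=\E[\,\cdot\mid\F_{t_j-1}]$ and $X_0=0$. By \eqref{eq:centering}, $\E_j[Z_j]=0$. The variables $Z_1,\dots,Z_{j-1}$ are $\F_{t_j-1}$-measurable, so the $Z_j$ are orthogonal and $\sigma^2=\sum_j\E[Z_j^2]=\E[A]$. Define
\[
\Delta_j=\E\bigl|\E_j[e^{\ii Z_j}]-e^{-v_j/2}\bigr| .
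\]

\noindent\textbf{Step 1: Telescoping within a block.}
Fix $j$ and write $U_t=U_{j,t}$. Let
\[
f(x)=e^{\ii x}+\kappa x^2,\qquad \kappa=\frac12\int_0^1e^{-\theta v_j/2}\,d\theta .
\]
The coefficient $\kappa$ is $\F_{t_j-1}$-measurable and satisfies $\kappa v_j=1-e^{-v_j/2}$. Therefore
\begin{equation}\label{eq:identity}
\E_j[e^{\ii Z_j}]-e^{-v_j/2}=\E_j[f(Z_j)-f(0)]=\sum_{t\in B_j}\E_j[f(U_t)-f(U_{t-1})].
\end{equation}
Since $0\le1-2\kappa\le\min\{1,v_j\}$, we also have
\begin{equation}\label{eq:second}
|f''(x)|=|2\kappa-e^{\ii x}|\le\min\{2,\ v_j+|x|\}.
\end{equation}
For $t\in B_j$, expand the increment using the derivative two periods back:
\begin{equation}\label{eq:taylor}
f(U_t)-f(U_{t-1})=X_tf'(U_{t-2})+\int_{U_{t-1}}^{U_t}\!\int_{U_{t-2}}^{y}f''(x)\,dx\,dy .
\end{equation}
The first term has $\E_j$-mean zero by \eqref{eq:centering}. Indeed, if $t=t_j$, then $f'(U_{t-2})=f'(0)=\ii$. If $t>t_j$, then $f'(U_{t-2})$ is square-integrable and measurable with respect to $\F_{t-2}\supseteq\F_{t_j-1}$.

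In the double integral, $x$ lies in the convex hull of $U_{t-2},U_{t-1},U_t$, so \eqref{eq:second} gives $|f''(x)|\le2R_t$. The outer interval has length $|X_t|$, and the inner one has length at most $|X_{t-1}|+|X_t|$. Substituting \eqref{eq:taylor} into \eqref{eq:identity} and summing over the blocks yields
\begin{equation}\label{eq:within}
\sum_j\Delta_j
\le2\sum_t\E\bigl[(|X_{t-1}|+|X_t|)\,|X_t|R_t\bigr]
\le4\Bigl(\sum_t\E[X_t^2]\Bigr)^{1/2}\Bigl(\sum_t\E[X_t^2R_t]\Bigr)^{1/2},
\end{equation}
where the last step uses the Cauchy--Schwarz inequality and $R_t^2\le R_t$.

\medskip\noindent\textbf{Step 2: Telescoping across blocks.}
For $0\le j\le J$, let
\[
M_j=Z_1+\dots+Z_j,\qquad r_j=(\sigma^2-v_1-\dots-v_j)_+,\qquad G_j=e^{\ii M_j-r_j/2}.
\]
Then $G_0=e^{-\sigma^2/2}$ and $|e^{\ii M}-G_J|\le r_J/2$. With $w_j=r_{j-1}-r_j\in[0,v_j]$,
\[
G_j-G_{j-1}=e^{\ii M_{j-1}-r_j/2}\,\bigl(e^{\ii Z_j}-e^{-w_j/2}\bigr).
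\]
The first factor is $\F_{t_j-1}$-measurable and has modulus at most one. Moreover, $|e^{-w_j/2}-e^{-v_j/2}|\le(v_j-w_j)/2$. Hence
\[
\bigl|\E[G_j-G_{j-1}]\bigr|\le\Delta_j+\tfrac12\E[v_j-w_j].
\]
Finally, $\sum_j(v_j-w_j)=A-\sigma^2+r_J$ has mean $\E[r_J]$. Summing over $j$ and adding the bound on $|e^{\ii M}-G_J|$ gives
\[
\bigl|\E[e^{\ii M}]-e^{-\sigma^2/2}\bigr|\le\E[r_J]+\sum_j\Delta_j .
\]
Since $r_J=(\sigma^2-A)_+$, this and \eqref{eq:within} prove \eqref{eq:main}.
\end{proof}

\end{document}
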